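# A DIRECT PROOF OF THE OPTIMALITY SYSTEM FOR A SMOOTH RELAXED PROBLEM IN BINARY TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bergounioux and Srour obtained first order optimality conditions for an $H^1$ relaxation of a binary tomographic reconstruction problem by a penalization method. We prove their theorem directly, by differentiating along explicit directions. The domain is bounded and connected, the observation operator is linear and continuous on $L^2$, and the regularization and relaxation parameters are positive. The proof needs no approximate problem, abstract multiplier rule or compactness argument. It also shows that their measure multiplier can be taken in $L^2$.

**Key words:** *relaxation, optimality conditions, Lagrange multipliers, bilateral constraints*

**Mathematics Subject Classification:** *49K20, 49J40*

---

## 1 Introduction

This paper deals with the optimality conditions of a minimization problem introduced by Bergounioux and Srour [2] to recover a binary, axially symmetric object from one radiograph. The problem reads

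$$
(\mathcal P_\alpha)\qquad
\begin{cases}
\min F(u):=\dfrac12\|Hu-g\|^2+\dfrac\lambda2\|\nabla u\|^2,\\[1mm]
u\in\mathcal D_\alpha:=\{u\in H^1(\Omega)\mid 0\le u\le1,\ (u,1-u)_2\le\alpha\},
\end{cases}
$$

where

1. $\Omega$ is a bounded domain (a connected open set) of $\mathbb R^2$;
2. $H:L^2(\Omega)\to L^2(\Omega)$ is linear and continuous, as is the blurred projection operator of the tomographic model [1, Lemma 1];
3. $g\in L^2(\Omega)$, $\lambda>0$ and $\alpha>0$.

These assumptions hold throughout. We write $\|\cdot\|$ and $(\cdot,\cdot)_2$ for the norm and inner product of $L^2(\Omega)$. Relations between functions are meant almost everywhere.

The integral constraint stands in for the requirement $u\in\{0,1\}$ and is not convex. The main result of [2], Theorem 3.3, attaches two multipliers to every solution: a number $r_\alpha\ge0$ for this constraint, and a measure $q_\alpha$ for the relation $u+v=1$ between $u$ and an auxiliary variable $v$. Its proof penalizes this relation and shows that the penalized solutions exist and converge strongly. It then applies the theorem of Zowe and Kurcyusz [11], bounds two families of approximate multipliers, and takes a weak-star limit. We know of no later simplification. A numerical scheme for the system was developed by Srour and Jradeh [9].

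Related multipliers appear in the study of obstacle problems. Blank, Garcke, Sarbu and Styles [3] construct them for Allen–Cahn inequalities with a nonlocal constraint. Integrability of obstacle multipliers is classically deduced from the inequality of Lewy and Stampacchia [7]; see Gigli and Mosconi [5] for a general bilateral version. The closest construction to ours is that of Rauls and Ulbrich [8, Theorem 3.4], who refer to Wachsmuth [10] for related results. They separate the measures carried by two obstacles by writing a test function as $(1-w)\varphi+w\varphi$, where $w$ is the solution rescaled to $[0,1]$. We borrow this splitting.

Our proof defines both multipliers by formulas. The number $r_\alpha$ is zero or a quotient of two directional derivatives. It comes from the classical isoperimetric device of correcting each variation by a multiple of a fixed one (see [4, Section 8.4.1]). Our fixed variation is a polynomial analogue of the piecewise affine one in [2, Lemma 3.1]. The splitting above then gives $q_\alpha$. A short estimate of Lewy–Stampacchia type places it in $L^2(\Omega)$, using the familiar idea of test functions that concentrate on the contact set. We use only the ideas of these works, and prove every step below.

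Section 2 describes the directions along which we differentiate. In Section 3 we construct $r_\alpha$, then $q_\alpha$, and deduce the optimality system.

## 2 Admissible Directions for the Relaxed Problem

Let $X=H^1(\Omega)\cap L^\infty(\Omega)$ and $X_+=\{\varphi\in X\mid\varphi\ge0\}$. We use the following standard rules of Sobolev calculus [6, (7.18), Lemmas 7.6 and 7.7].

- The space $X$ is stable under products, and the product rule holds.
- If $\varphi\in X$, then $|\varphi|\in X$, and $\nabla\varphi=0$ a.e. on each level set $\{\varphi=s\}$.

In particular, a function of $X$ with finitely many values has zero gradient. It is therefore constant, since $\Omega$ is connected.

We fix a solution $u_\alpha$ of $(\mathcal P_\alpha)$ and abbreviate it to $w$. Set $c(u)=(u,1-u)_2$. The derivatives of $F$ and $c$ at $w$ are

$$
\ell(h)=(H^*(Hw-g),h)_2+\lambda(\nabla w,\nabla h)_2,\qquad b(h)=(1-2w,h)_2 .
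$$

Consider the convex cone

$$
\mathcal T=\{h\in X\mid -Mw\le h\le M(1-w)\ \text{ for some } M>0\}.
$$

It contains $-w\varphi$ and $(1-w)\varphi$ for every $\varphi\in X_+$.

**Lemma 2.1.** *Let $h\in\mathcal T$. If $c(w)<\alpha$ or $b(h)\le0$, then $\ell(h)\ge0$.*

*Proof.* For $0<t\le 1/M$ we have $0\le w+th\le1$ and

$$
c(w+th)=c(w)+t\,b(h)-t^2\|h\|^2 .
$$

Under either hypothesis, $w+th\in\mathcal D_\alpha$ for small $t>0$. Hence $0\le F(w+th)-F(w)=t\,\ell(h)+O(t^2)$. □

## 3 Optimality System for $(\mathcal P_\alpha)$

### 3.1 Construction of $r_\alpha$

**Proposition 3.1.** *There exists $r_\alpha\ge0$ such that $r_\alpha[c(w)-\alpha]=0$ and*

$$
\forall h\in\mathcal T\qquad L(h):=\ell(h)+r_\alpha\, b(h)\ge0. \tag{3.1}
$$

*Proof. First case: $c(w)<\alpha$ or $w\equiv\frac12$.* Since $b=0$ when $w\equiv\frac12$, Lemma 2.1 applies to every $h\in\mathcal T$. We take $r_\alpha=0$.

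*Second case: $c(w)=\alpha$ and $w\not\equiv\frac12$.* Let $d=w(1-w)(1-2w)$. Both $d$ and $-d$ belong to $\mathcal T$, because $|d|\le w(1-w)$. Moreover

$$
b(d)=\int_\Omega w(1-w)(1-2w)^2\,dx>0 .
$$

Otherwise $w$ would take its values in $\{0,\frac12,1\}$ and would be constant. But the constant $\frac12$ is excluded, and the constants $0$ and $1$ give $c(w)=0<\alpha$. We set

$$
r_\alpha=-\frac{\ell(d)}{b(d)} .
$$

Lemma 2.1 applied to $-d$ gives $r_\alpha\ge0$. For $h\in\mathcal T$, the direction $k=h-\dfrac{b(h)}{b(d)}\,d$ belongs to $\mathcal T$ and satisfies $b(k)=0$. The same lemma gives $0\le\ell(k)=\ell(h)+r_\alpha b(h)$. □

### 3.2 Construction of $q_\alpha$

With $f=H^*(Hw-g)+r_\alpha(1-2w)\in L^2(\Omega)$, we have

$$
L(h)=(f,h)_2+\lambda(\nabla w,\nabla h)_2\qquad (h\in X).
$$

**Proposition 3.2.** *There exists $\mu\in L^2(\Omega)$, $\mu\ge0$, such that*

$$
\forall\varphi\in X\qquad(\mu,\varphi)_2=-L(w\varphi). \tag{3.2}
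$$

*Proof.* Let $\varphi\in X_+$ and let $n\ge2$ be an integer. Since $0\le w-w^n\le n(1-w)$, we have $(w-w^n)\varphi\in\mathcal T$. Applying (3.1) to $-w\varphi$ and to $(w-w^n)\varphi$, we get

$$
\begin{aligned}
0\le-L(w\varphi)&\le-L(w^n\varphi)\\
&=-(f,w^n\varphi)_2-\lambda(w^n\nabla w,\nabla\varphi)_2-\lambda n\int_\Omega w^{n-1}\varphi\,|\nabla w|^2\,dx\\
&\le\|f\|\,\|\varphi\|+\lambda\|w^n\nabla w\|\,\|\nabla\varphi\| .
\end{aligned}
$$

As $\nabla w=0$ on $\{w=1\}$, dominated convergence gives $\|w^n\nabla w\|\to0$. Therefore

$$
\forall\varphi\in X_+\qquad 0\le-L(w\varphi)\le\|f\|\,\|\varphi\| .
$$

For any $\varphi\in X$ we have $|\varphi|\pm\varphi\in X_+$, so $|L(w\varphi)|\le-L(w|\varphi|)\le\|f\|\,\|\varphi\|$. Since $X$ is dense in $L^2(\Omega)$, the Riesz representation theorem gives $\mu\in L^2(\Omega)$ satisfying (3.2). Finally $\mu\ge0$, because $(\mu,\varphi)_2\ge0$ for all nonnegative $\varphi\in C_c^\infty(\Omega)$. □

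We define

$$
q_\alpha=\mu-r_\alpha w\in L^2(\Omega). \tag{3.3}
$$

### 3.3 The Optimality System

Let $\mathcal V_{ad}=\{v\in L^2(\Omega)\mid v\ge0\}$.

**Theorem 3.3.** *Under assumptions 1–3, let $u_\alpha$ solve $(\mathcal P_\alpha)$ and put $v_\alpha=1-u_\alpha$. Then there is a pair $(q_\alpha,r_\alpha)\in L^2(\Omega)\times[0,+\infty)$ such that, for every nonnegative $u\in H^1(\Omega)\cap L^\infty(\Omega)$ and every $v\in\mathcal V_{ad}$,*

$$
\begin{aligned}
(H^*(Hu_\alpha-g),u-u_\alpha)_2+(q_\alpha,u+v-1)_2+\lambda(\nabla u_\alpha,\nabla(u-u_\alpha))_2&\\
+\,r_\alpha\big[(u-u_\alpha,v_\alpha)_2+(u_\alpha,v-v_\alpha)_2\big]&\ge0,
\end{aligned}
\tag{3.4a}
$$

$$
r_\alpha\big[(u_\alpha,v_\alpha)_2-\alpha\big]=0. \tag{3.4b}
$$

*Proof.* Take $r_\alpha$ and $q_\alpha$ as above. Relation (3.4b) is part of Proposition 3.1.

Since $v-v_\alpha=(u+v-1)-(u-w)$, the bracket in (3.4a) equals $b(u-w)+(w,u+v-1)_2$. By (3.3), and then (3.2) with $\varphi=u-1$, the left-hand side of (3.4a) is

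$$
\begin{aligned}
L(u-w)+(\mu,u+v-1)_2&=L(u-w)-L\big(w(u-1)\big)+(\mu,v)_2\\
&=L\big((1-w)u\big)+(\mu,v)_2 .
\end{aligned}
$$

The first term is nonnegative by (3.1), because $(1-w)u\in\mathcal T$. The second is nonnegative because $\mu\ge0$ and $v\ge0$. □

This contains [2, Theorem 3.3]. There $v$ is also required to be bounded, and $q_\alpha$ belongs to a space $\mathcal M(\Omega)$ described both as the dual of $L^\infty(\Omega)$ and as the space of Radon measures. Since $\Omega$ is bounded, our $q_\alpha$ is integrable. It thus defines an element of each of these spaces, with $\langle q_\alpha,\varphi\rangle_{\mathcal M,L^\infty}=(q_\alpha,\varphi)_2$.

The decoupled system of [2, Corollary 3.4] follows, and its second relation now has a pointwise meaning.

**Corollary 3.4.** *The multipliers of Theorem 3.3 satisfy (3.4b) and*

$$
\forall u\in X_+\qquad (H^*(Hu_\alpha-g)+r_\alpha v_\alpha+q_\alpha,\,u-u_\alpha)_2+\lambda(\nabla u_\alpha,\nabla(u-u_\alpha))_2\ge0, \tag{3.5a}
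$$

$$
\forall v\in\mathcal V_{ad}\qquad(q_\alpha+r_\alpha u_\alpha,\,v-v_\alpha)_2\ge0. \tag{3.5b}
$$

*Moreover $q_\alpha\ge-r_\alpha u_\alpha$, with equality on $\{u_\alpha<1\}$.*

*Proof.* In (3.4a), the choice $v=v_\alpha$ gives (3.5a) and the choice $u=u_\alpha$ gives (3.5b). We know that $q_\alpha+r_\alpha u_\alpha=\mu\ge0$. With $v=0$, (3.5b) reads $(\mu,1-u_\alpha)_2\le0$, so $\mu(1-u_\alpha)=0$. □

**Remark 3.5.** The case $u_\alpha\equiv\frac12$ with an active constraint does occur: take $\alpha=|\Omega|/4$ and $g=H(\frac12)$. Then $(\bar u,v_\alpha)_2+(\bar v,u_\alpha)_2=2\alpha$ whenever $\bar u+\bar v=1$. The strict inequality asserted in [2, Lemma 3.1] therefore fails in this case. The theorem remains true, as the first case of Proposition 3.1 shows.

## 4 Conclusion

The optimality system of Bergounioux and Srour follows from the single inequality (3.1), tested with the directions $-u_\alpha\varphi$, $(u_\alpha-u_\alpha^n)\varphi$ and $(1-u_\alpha)u$. Apart from elementary Sobolev calculus, the proof uses only dominated convergence and the Riesz theorem in $L^2(\Omega)$. Neither the dimension nor the regularity of $\partial\Omega$ plays a role. Minimality enters only through Lemma 2.1, so the result also holds for local minimizers in $H^1(\Omega)$. The parameter $\alpha>0$ is fixed throughout, and we make no claim about the limit $\alpha\to0$.
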